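# LOCAL STABILITY IMPLIES GLOBAL STABILITY FOR BIOCHEMICAL CONTROL CIRCUITS WITH HILL REPRESSION AND LONG DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic small-gain condition guarantees stability for all delays, but gives no information once the loop gain exceeds one. We study this situation for the biochemical control circuit with Hill repression and constant delays. The number of stages, the degradation rates and the Hill exponent $p\ge1$ are arbitrary. We prove that an exponentially stable equilibrium is globally asymptotically stable whenever the total delay is at least an explicit number $\tau_0$ determined by the rates. For $n$ stages of equal rate $a$, $\tau_0=20n/a$. The global delay margin equals the linear one whenever the latter is at least $\tau_0$. For shorter margins we obtain only a sufficient condition. The main tool is a nonlinear Wirtinger inequality with the sharp linear constant. An example shows that the conclusion fails, for all sufficiently long delays, if the delay is spread uniformly over an interval of suitable fixed length.

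## 1. Introduction

Small-gain theorems deduce the stability of an interconnection from the gains of its parts. The vector small-gain theorem of Karafyllis and Jiang [9] does so for a wide class of systems, including systems with delays. Its main application is the biochemical control circuit [12,15], in which the end product of a chain of reactions regulates the first reaction. After scaling, this circuit is a ring

$$\dot x_j(t)=a_j\big(g_j(x_{j-1}(t-\tau_j))-x_j(t)\big),\qquad j=1,\dots,n,\qquad x_0:=x_n,\tag{1.1}$$

in which $g_2,\dots,g_n$ are identity maps. Rings (1.1) also include the Mackey–Glass equation with decreasing feedback [11] and the delayed version of the repressilator [4].

For negative feedback of Hill type, stability for all delays is well understood. Let $k$ be the loop gain at the equilibrium. If $k<1$, the equilibrium is globally attractive for all delays [1,5]; see [14] for a recent network result based on logarithmic derivatives. If $k>1$, it loses stability at a delay $\tau^*(k)$ that is easily computed from the linearization. The question left open by small-gain analysis is whether the equilibrium is globally stable for $\tau<\tau^*(k)$, or whether large oscillations can appear earlier.

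Criteria of Popov and passivity type [3,13,15] do not settle this, because they use a sector bound that in general exceeds $k$. For $n=1$, Liz, Tkachenko and Trofimchuk [10] obtained a global criterion in terms of $k$ and conjectured that local stability suffices. As $k\downarrow1$, their criterion allows delays of order $\log(1/(k-1))$, whereas $\tau^*(k)$ is of order $(k-1)^{-1/2}$.

We answer the question for circuits of any length whose delay margin is long. Theorem 4.2 shows that if $\tau^*(k)\ge\tau_0$, with $\tau_0$ given by (1.2), then the circuit with Hill repression is globally asymptotically stable for every $\tau<\tau^*(k)$. The number $\tau_0$ does not depend on the Hill function.

The result falls short of an answer for all parameters. The restriction $\tau^*(k)\ge\tau_0$ forces $k<\exp(\pi^2/(800n))$, so it concerns gains just beyond the small-gain threshold. For other gains we prove a sufficient condition, which for equal rates reads $\tau<\tau^*(k)/(1+k)$.

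Several ingredients come from earlier work. Logarithmic coordinates are used for this circuit in [9]. Adding angles between signals around a loop is Sontag's proof of the secant condition [13]. Dissipation inequalities for time derivatives are known as $\delta$-passivity [6]. Fitting a comparison function to second order at the equilibrium is done in [10]. The essential new ingredient is Proposition 2.2, which bounds the angle produced by the delay with no loss from the nonlinearity.

Section 2 presents that inequality. Section 3 states a stability theorem for general rings, and Section 4 verifies its hypotheses for biochemical nonlinearities. Section 5 contains two examples and Section 6 the conclusions. The two longer proofs are in the Appendix.

**Notations**

- The rates $a_j>0$ and the delays $\tau_j\ge0$ are constant. Stage indices are taken modulo $n$.
- We write $\tau=\tau_1+\dots+\tau_n$, $\bar a=\max_j a_j$, $\Sigma=\sum_j a_j^{-2}$ and
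$$\tau_0=\max\big\{20\sqrt{n\Sigma},\ 2\bar a\Sigma\big\}.\tag{1.2}$$
- $D_r$ is the shift operator, $(D_rf)(t)=f(t-r)$.
- An equilibrium is *exponentially stable* if all roots of its characteristic equation have negative real parts. It is *globally asymptotically stable* (GAS) if it is stable and attracts every solution with continuous nonnegative initial data.

## 2. A Nonlinear Wirtinger Inequality for Time Averages

Let $\mathcal B$ be the set of bounded, uniformly continuous real functions, each defined for all large $t$. Fix a free ultrafilter on the positive integers. For $f\in\mathcal B$, let $[f]$ be the limit along this ultrafilter of $N^{-1}\int_{t_0}^Nf(t)\,dt$. This mean does not depend on $t_0$. It is linear, monotone and shift invariant, and $[\dot f]=0$ whenever $f,\dot f\in\mathcal B$.

Put $\|f\|=[f^2]^{1/2}$. When $\|f\|,\|h\|>0$, define $\angle(f,h)\in[0,\pi]$ by $[fh]=\|f\|\|h\|\cos\angle(f,h)$. As for any semi-inner product, angles satisfy the triangle inequality.

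Let $\phi,\dot\phi\in\mathcal B$. The function $r\mapsto[\phi\,D_r\phi]$ is even, continuous and positive definite. By Bochner's theorem it equals $\int\cos(\nu r)\,dP(\nu)$ for a finite measure $P$ on $[0,\infty)$. Hence

$$\|\mathcal L\phi\|^2=\int|\hat{\mathcal L}(\nu)|^2\,dP(\nu),\qquad\text{where }\mathcal Le^{i\nu t}=\hat{\mathcal L}(\nu)e^{i\nu t},\tag{2.1}$$

for every real linear combination $\mathcal L$ of shifts. Riemann sums and difference quotients of $\phi$ converge uniformly, so $\mathcal L$ may also contain moving averages and first derivatives of shifts.

**Proposition 2.1:** *If $\phi,\dot\phi\in\mathcal B$, $\|\phi\|>0$ and $\tau\ge0$, then $\tau\|\dot\phi\|\ge\angle(\phi,D_\tau\phi)\,\|\phi\|$.*

**Proof:** By (2.1), $\|\phi-D_{\tau/N}\phi\|\le\tau\|\dot\phi\|/N$. For large $N$ this gives $\angle(\phi,D_{\tau/N}\phi)\le2\arcsin\big(\tau\|\dot\phi\|/(2N\|\phi\|)\big)$. Add $N$ such angles and let $N\to\infty$. ◁

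For angles close to $\pi$, the derivative of $\phi$ can be replaced by that of $\log(1+\phi)$ without changing the constant.

**Proposition 2.2:** *Let $y,\dot y\in\mathcal B$ and $\phi=e^y-1$. Suppose that $\|\phi\|>0$ and that $\phi(t)\le21/20$ for large $t$. Let $\tau>0$ and $0<\Theta\le\pi/20$. Then*

$$\angle(\phi,D_\tau\phi)\ge\pi-\Theta\quad\Longrightarrow\quad\tau\|\dot y\|\ge(\pi-\Theta)\|\phi\|.\tag{2.2}$$

The proof is in the Appendix.

**Remark 2.3:** Sinusoids of small amplitude show that the constant in (2.2) is best possible. Some restriction on the angle is necessary. Without one, letting $\tau\to0$ would give $\|\dot y\|\ge\|e^y\dot y\|$, which is false for every nonconstant, positive, periodic $y$.

## 3. A Stability Theorem for Negative Feedback Rings

### 3.A. Review of the Linear Theory

Let $x^*$ be an equilibrium of (1.1) with $\prod_jg_j'(x^*_{j-1})=-k<0$. Its characteristic equation is

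$$\prod_{j=1}^n(1+s/a_j)+ke^{-s\tau}=0.$$

For $k>1$, let $\omega(k)$ be the positive root of $\prod_j(1+\omega^2/a_j^2)=k^2$, and put

$$A(\omega)=\sum_{j=1}^n\arctan\frac{\omega}{a_j},\qquad\tau^*(k)=\frac{\pi-A(\omega(k))}{\omega(k)}.$$

For $k\le1$, put $\omega(k)=0$ and $\tau^*(k)=+\infty$. The modulus and the phase of the loop transfer function are monotone in the frequency. By the Nyquist criterion, $x^*$ is therefore exponentially stable if and only if

$$\omega(k)\tau+A(\omega(k))<\pi,\qquad\text{that is,}\qquad\tau<\tau^*(k).\tag{3.1}$$

It is unstable if $\tau>\tau^*(k)$. Condition (3.1) is preserved when $k$ decreases. An exponentially stable equilibrium is locally asymptotically stable for the nonlinear equation [7].

### 3.B. A New Gain–Delay Theorem

Suppose that there are compact intervals $I_1,\dots,I_n$ with the following properties.

**(H1)** Each $g_j$ is $C^1$ near $I_{j-1}$, and $\varepsilon_jg_j'>0$ on $I_{j-1}$, where $\varepsilon_j=\pm1$ and $\varepsilon_1\cdots\varepsilon_n=-1$.

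**(H2)** There are constants $K_j>0$ and affine functions $\rho_j$, positive on $I_j\cup g_j(I_{j-1})$, such that

$$|g_j'(x)|\,\rho_{j-1}(x)\le K_j\,\rho_j(g_j(x))\qquad\text{for all }x\in I_{j-1}.\tag{3.2}$$

We call $K=K_1\cdots K_n$ the *weighted loop gain*. Define $\vartheta\in[0,\pi/2)$ by $\sec^n\vartheta=\max\{K,1\}$.

**Theorem 3.1:** *Consider system (1.1) under hypotheses (H1–2). Suppose that one of the following conditions holds:*

**(a)** $\tau<\tau^*(K)$ *and* $\omega(K)\,\tau_0<\pi$;

**(b)** $n\vartheta+(1+K)\,\bar a\,\tau\tan\vartheta<\pi$.

*Then every solution that lies in $I_1\times\dots\times I_n$ for all large $t$ converges to an exponentially stable equilibrium.*

The proof is in the Appendix.

**Remark 3.2:** The second inequality in (a) holds whenever $\tau^*(K)\ge\tau_0$. For $K\le1$, both (a) and (b) hold for all delays, as in small-gain theory. For $\tau=0$, (b) is the secant condition for $K$.

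At an equilibrium the weights cancel in the product of the inequalities (3.2), so $k\le K$. Condition (a) therefore reaches the linear stability boundary when the weights can be chosen so that $K=k$.

## 4. Affine Weights for Biochemical Nonlinearities

### 4.A. Hill Repression

Consider

$$g(x)=b_0+\frac{b_1}{1+cx^p},\qquad b_0\ge0,\quad b_1,c>0,\quad p\ge1.\tag{4.1}$$

Let $x^*>0$ be its fixed point and put $\gamma=-g'(x^*)$.

**Lemma 4.1:** *There is an affine function $\rho$, positive on $[b_0,b_0+b_1]$, such that $-g'(x)\rho(x)\le\gamma\rho(g(x))$ for all $x>0$.*

**Proof:** Scaling preserves the form (4.1), so assume $x^*=1$. Put $\kappa=pc/(1+c)$, $q=p-\kappa>0$ and $\eta=1-b_0\in(0,1]$. Then

$$\gamma=\eta\kappa,\qquad g(0)=1+\gamma/q,\qquad g''(1)/g'(1)=q-1-\kappa.$$

Let $\rho(x)=1+\lambda(x-1)$ with $\lambda=(1+\kappa-q)/(1+\gamma)$. Its values at the ends of the range of $g$ are

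$$R_\infty=\rho(b_0)=\frac{1-\eta+\eta q}{1+\gamma}>0,\qquad R_0=\rho(g(0))=\frac{q+\gamma(1+\kappa)}{q(1+\gamma)}>0.$$

The function $E=-g'\rho/(\rho\circ g)$ satisfies $E(1)=\gamma$ and $E'(1)/E(1)=(q-1-\kappa)+\lambda+\gamma\lambda=0$. Moreover, $\gamma-E(x)$ is a smooth positive multiple of

$$Z(x)=\gamma(1+cx^p)(R_0+R_\infty cx^p)-b_1cp\,x^{p-1}(1-\lambda+\lambda x).$$

Thus $Z$ has a zero of multiplicity at least two at $x=1$.

If $p=1$, then $Z$ is quadratic with positive leading coefficient, so $Z\ge0$. If $p>1$, then $Z$ is a combination of the powers $0<p-1<p<2p$, and its first and last coefficients are positive. Its coefficients therefore change sign at most twice. By Descartes' rule of signs, which is valid for real exponents, $Z$ has at most two positive zeros counted with multiplicity. Hence $Z$ does not change sign, and $Z\ge0$. ◁

**Theorem 4.2 (Exact Global Delay Margin):** *In (1.1), let an odd number $m$ of the functions $g_j$ equal the same Hill function (4.1), and let the others be identity maps. Put $k=\gamma^m$.*

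**(i)** *If $\tau^*(k)\ge\tau_0$, then the equilibrium $(x^*,\dots,x^*)$ is GAS for $0\le\tau<\tau^*(k)$ and unstable for $\tau>\tau^*(k)$.*

**(ii)** *If $\tau\ge\tau_0$ and the equilibrium is exponentially stable, then it is GAS.*

**(iii)** *For any $k$, the equilibrium is GAS if condition (b) of Theorem 3.1 holds with $K=k$. For equal rates this condition is $(1+k)\tau<\tau^*(k)$.*

**Proof:** Solutions with nonnegative initial data exist for all $t\ge0$ and remain nonnegative. Going around the ring from a Hill stage gives $\limsup x_j\le g(0)$ for all $j$. Going around again gives $\liminf x_j\ge g(g(0))>b_0$.

Choose a compact interval $I\subset(0,\infty)$ that contains $[g(g(0)),g(0)]$ in its interior and on which the function $\rho$ of Lemma 4.1 is positive. Every solution eventually lies in $I^n$. Hypotheses (H1–2) hold with $I_j=I$ and $\rho_j=\rho$, with $K_j=\gamma$ at the Hill stages and $K_j=1$ at the others. Hence $K=k$. The equilibrium is unique because the $m$-th iterate of $g$ is decreasing.

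Statements (i) and (iii) now follow from Theorem 3.1, Remark 3.2 and Section 3.A. For equal rates $a$, use $\omega(k)=a\tan\vartheta$ and $A(\omega(k))=n\vartheta$. In (ii) we have $\tau^*(k)>\tau\ge\tau_0$, so (i) applies. ◁

The circuit (5.4) of [9], with Hill repression, is the case $m=1$, after the substitution $x_i=X_i/(a_{i+1}\cdots a_n)$. The case $m=3$, $n=6$ is the repressilator with identical static characteristics and arbitrary rates and delays.

### 4.B. Other Nonlinearities

**Corollary 4.3:** *Theorem 4.2 also holds for $g(x)=be^{-x}$ with $b>0$.*

**Proof:** Here $\gamma=x^*$. For $\rho(x)=1+x$, the function $E=-g'\rho/(\rho\circ g)$ satisfies $\log E=\log(1+x)-\log(1+e^x/b)$. This is concave and stationary at $x^*$, so $E\le\gamma$. The rest of the proof is unchanged. ◁

**Comparison with existing results:** The global results of [1,5] concern gains below the small-gain threshold, and the criterion of [10] concerns one stage. Theorem 4.2(i) covers gains above the threshold and any number of stages, and its bound on the delay cannot be increased. For $n=1$, Theorem 4.2 and Corollary 4.3 confirm the conjecture of [10] for exponentially stable equilibria of the decreasing Mackey–Glass equation and of the Lasota–Ważewska equation, in the range $a\tau\ge20$.

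## 5. Examples and Applications

**Example 5.1:** Consider the Mackey–Glass equation

$$\dot x(t)=a\Big(\frac{b}{1+x(t-\tau)^p}-x(t)\Big).\tag{5.1}$$

For $k>1$, the criterion of [10] is

$$e^{-a\tau}>k\log\frac{k^2+k}{k^2+1}.$$

Theorem 4.2 gives the exact margin

$$a\tau^*(k)=\frac{\pi-\arccos(1/k)}{\sqrt{k^2-1}}$$

whenever this number is at least $20$. For $k=1.01$, the two bounds on $a\tau$ are approximately $5.3$ and $21.2$. For $k=1.001$ they are approximately $7.6$ and $69.2$. ◁

**Example 5.2:** A long delay and a Hill nonlinearity do not by themselves make local stability global. Consider

$$\dot x(t)=-x(t)+\frac16\int_{-3}^{3}g(x(t-\tau-r))\,dr.\tag{5.2}$$

We prove the following statement.

> *For every sufficiently large $\tau$ there is a Hill function (4.1) for which (5.2) has both an exponentially stable equilibrium and a nonconstant positive periodic solution.*

Take $g(x)=(1+c)/(1+cx^p)$ with $p=k(1+c)/c$, so that

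$$g(1+y)=1-ky+q_2y^2+q_3y^3+O(y^4).$$

The characteristic equation is $1+kH(s)=0$, where $H(i\nu)=M(\nu)e^{-i\Psi(\nu)}$ and

$$M(\nu)=\frac{\sin3\nu}{3\nu\sqrt{1+\nu^2}},\qquad\Psi(\nu)=\nu\tau+\arctan\nu,\qquad\log M(\nu)=-2\nu^2-\tfrac15\nu^4+O(\nu^6).$$

Define $\omega$ by $\Psi(\omega)=\pi$, and put $k_0=1/M(\omega)$. For large $\tau$ the number $\omega$ is small, and $|M(\nu)|<M(\omega)$ for $\nu>\omega$. By the Nyquist criterion, the equilibrium is exponentially stable for $k<k_0$. At $k=k_0$ the only imaginary roots are $\pm i\omega$. They are simple and cross the axis transversally, because $\Psi'(\omega)\ne0$.

The Hopf bifurcation theorem [7] gives periodic solutions $x=1+\epsilon\cos\nu t+O(\epsilon^2)$, with $k-k_0$ and $\nu-\omega$ of order $\epsilon^2$. We find the direction of bifurcation by harmonic balance, as in [2]. Put $L=k_0H(2i\omega)$. To leading order, the mean of $x-1$ is $q_2\epsilon^2/(2+2k_0)$, and its second harmonic has complex amplitude $q_2\epsilon^2L/(2k_0(1+L))$. The equation for the first harmonic is then

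$$kH(i\nu)\big(1-B\epsilon^2+o(\epsilon^2)\big)=-1,\qquad B=\frac{3q_3}{4k_0}+\frac{q_2^2}{k_0(1+k_0)}+\frac{q_2^2}{2k_0^2}\,\frac{L}{1+L}.$$

Taking logarithms and eliminating $\nu-\omega$ gives

$$\log(k/k_0)=J\epsilon^2+o(\epsilon^2),\qquad J=\operatorname{Re}B+\frac{M'(\omega)}{M(\omega)\Psi'(\omega)}\operatorname{Im}B.$$

As $c\to\infty$ with $k=k_0$, the function $g$ tends to $x^{-k_0}$ near $1$, together with its derivatives. Hence $B$ tends to

$$B_\infty=\frac{(k_0+1)^2}{8}\left(\frac{(k_0-1)^3}{k_0^3+1}+\frac{L}{1+L}-\frac{1}{k_0^3+1}\right).$$

We have $k_0-1=O(\omega^2)$, $\log(k_0^3|L|)=-\frac{12}5\omega^4+O(\omega^6)$ and $\arg L=2\arctan\omega-\arctan2\omega=O(\omega^3)$. Therefore

$$\operatorname{Re}B_\infty=-\tfrac3{10}\omega^4+O(\omega^6),\qquad\operatorname{Im}B_\infty=O(\omega^3).$$

The factor multiplying $\operatorname{Im}B$ in $J$ is $O(\omega^2)$. Choosing first $\tau$ and then $c$ large, we obtain $J<0$. The small periodic solutions thus occur for $k<k_0$, where the equilibrium is exponentially stable. ◁

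## 6. Conclusions

For biochemical control circuits with Hill repression, the linearization determines the global delay margin whenever the linear margin is at least $\tau_0$. This holds for any number of stages and any rates. The proof combines an affine weight, in which the global gain equals the local one, with an inequality that estimates the effect of the delay without loss. Example 5.2 shows that the result depends on the form of the delay.

We have not proved that local stability implies global stability for all delays. The remaining range contains Wright's equation as a limiting case, for which the proof in [8] is computer-assisted.

## Appendix-Proofs

**Proof of Proposition 2.2:** The properties of the mean listed in Section 2 survive a change of time scale, so assume $\tau=1$. Put

$$\Omega=\pi-\Theta,\quad s_0=\sin\frac\Theta2,\quad c_0=\cos\frac\Theta2=\sin\frac\Omega2,\quad\Lambda=\frac{\Omega^2}{c_0^2},\quad\beta=\frac{s_0}{\Omega c_0}.$$

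Since $x/\sin(x/2)$ increases on $(0,2\pi)$, we have $\Omega^2\le\Lambda\le\pi^2$. The proof has three steps.

**Step 1: A polynomial minorant.** Let $Y(r)=r-\frac59r^2+\frac16r^3$. We claim that

$$\frac1{(1+r)^2}\ge\frac1{10}+\frac9{10}Y'(r)^2\qquad\text{for }-1<r\le\frac{21}{20}.\tag{A.1}$$

Put $h=r-1$. The difference of the two sides equals $r^2(F-Q)$, where

$$F=\frac2{1+r}+\frac1{(1+r)^2},\qquad Q=\frac{181}{90}-r+\frac9{40}r^2=\frac{89}{72}-\frac{11}{20}h+\frac9{40}h^2.$$

For $h\le0$, Taylor's formula and $F'''<0$ give $F\ge\frac54-\frac34h+\frac7{16}h^2\ge Q$. For $0\le h\le\frac1{20}$, convexity of $F$ gives $F-Q\ge\frac1{72}-\frac15h-\frac9{40}h^2>0$. This proves (A.1).

Put $\psi=Y(\phi)$. Since $\dot y=\dot\phi/(1+\phi)$, inequality (A.1) yields

$$\|\dot y\|^2\ge\tfrac1{10}\|\dot\phi\|^2+\tfrac9{10}\|\dot\psi\|^2.\tag{A.2}$$

**Step 2: Reduction to a quadratic form.** Define

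$$m(t)=\frac{\phi(t+\frac12)+\phi(t-\frac12)}2,\qquad d(t)=\frac{\phi(t+\frac12)-\phi(t-\frac12)}2,\qquad v(t)=\frac\Lambda2\int_{-1/2}^{1/2}d(t+r)\,dr,$$

and

$$\Delta(t)=\frac12\int_{-1/2}^{1/2}\dot\psi(t+r)\,dr=\frac{Y(m+d)-Y(m-d)}2=d\Big(1-\frac{10}9m+\frac12m^2+\frac16d^2\Big).$$

Shift invariance gives $[\dot\psi v]=\Lambda[\Delta d]$. Hence

$$\|\dot\psi\|^2\ge2\Lambda[\Delta d]-\|v\|^2.\tag{A.3}$$

Put $\chi=m+\beta\dot d$. Because $[d^2\dot d]=0$, we have $[md^2]=[\chi d^2]$. Dropping the term $\frac12m^2d^2$ and completing the square, we obtain

$$[\Delta d]\ge\|d\|^2-\frac{10}9[\chi d^2]+\frac16[d^4]\ge\|d\|^2-\frac{50}{27}\|\chi\|^2.\tag{A.4}$$

Write $S=\sin(\nu/2)$ and $C=\cos(\nu/2)$, and put

$$f=\Lambda S^2/\nu,\qquad e=C-\beta\nu S,$$

with $f=0$ at $\nu=0$. The operators that map $\phi$ to $d$, $v$ and $\chi$ have symbols $iS$, $if$ and $e$. Combining (A.2)–(A.4) with (2.1) gives $\|\dot y\|^2\ge\int R\,dP$, where

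$$R(\nu)=\frac{\nu^2}{10}+\frac9{10}\big(2\Lambda S^2-f^2\big)-\frac{10}3\Lambda e^2=\nu^2-\frac9{10}(\nu-f)^2-\frac{10}3\Lambda e^2.$$

The hypothesis on the angle says that $\int(\cos\nu+\cos\Theta)\,dP\le0$. It is therefore enough to prove

$$R(\nu)\ge\Omega^2-\frac{2\Omega}{\sin\Theta}(\cos\nu+\cos\Theta)\qquad\text{for all }\nu\ge0.\tag{A.5}$$

**Step 3: Proof of (A.5).**

*Case 1: $0\le\nu\le\pi+\Theta$.* Put $\delta=\nu-\Omega\in[-\Omega,2\Theta]$ and $\sigma=|\sin(\delta/2)|$. Then $|\delta|\le\pi\sigma$, and $|\delta|\le\pi\sigma/\sqrt2$ when $|\delta|\le\pi/2$. Inequality (A.5) is equivalent to

$$\delta^2+2\Omega(\delta-\sin\delta)+4\Omega\sigma^2\cot\Theta\ \ge\ \frac9{10}(\nu-f)^2+\frac{10}3\Lambda e^2.\tag{A.6}$$

Since $\sin x\ge x-x^2/\pi$ on $[0,\pi]$, we have $\delta-\sin\delta\ge-\delta^2/\pi$. Also $4\Omega\cot\Theta\ge\frac{19\pi}5\cot\frac\pi{20}>75$. The left side of (A.6) is thus at least $75\sigma^2-\delta^2\ge65\sigma^2$.

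The addition formula for the cosine gives $e=-\sin(\delta/2)/c_0-\beta\delta S$. Hence $|e|\le(1/c_0+\pi\beta)\sigma\le1.1\sigma$, and

$$\tfrac{10}3\Lambda e^2\le40\sigma^2.$$

The ratio $f/\nu$ decreases on $(0,2\pi)$ and equals $1$ at $\Omega$, so $\nu-f$ has the sign of $\delta$ or vanishes. We bound it in three ranges.

- If $0\le\delta\le2\Theta$, then $S\ge c_0$, so $\nu-f\le\nu-\Omega^2/\nu\le2\delta$.
- If $-\pi/2\le\delta\le0$, then $0\le S\le c_0\cos(\delta/2)$ and $\Omega\sigma\ge|\delta|$. Hence $\nu f\le\Omega^2(1-\sigma^2)\le\Omega^2-\delta^2=\nu(\nu+2|\delta|)$, so $f-\nu\le2|\delta|$.
- If $\delta\le-\pi/2$, then $\nu\le\pi/2$ and $\sigma\ge1/\sqrt2$, while $f-\nu\le(\Lambda/4-1)\nu<\pi$.

In each range $|\nu-f|\le\sqrt2\,\pi\sigma$, so $\frac9{10}(\nu-f)^2\le18\sigma^2$. Since $18+40<65$, inequality (A.6) holds.

*Case 2: $\nu\ge\nu_1:=\pi+\Theta$.* Put $\mu=4\Omega/\sin\Theta\ge76$. Inequality (A.5) is equivalent to

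$$R+\mu C^2\ge\Omega^2+\mu s_0^2.$$

We have $2\Lambda S^2-f^2\ge2\Lambda-2\Lambda C^2-\Lambda^2/\nu^2$ and $e^2\le\frac32C^2+3\beta^2\nu^2$. Therefore

$$R+\mu C^2\ge\Big(\frac1{10}-10\Lambda\beta^2\Big)\nu^2+\frac9{10}\Big(2\Lambda-\frac{\Lambda^2}{\nu^2}\Big)+\Big(\mu-\frac{34}5\Lambda\Big)C^2.$$

The last term is nonnegative, because $\frac{34}5\pi^2<68$. Moreover, $\Lambda\beta^2=s_0^2/c_0^4\le0.26\,\Theta^2<0.01$, so the first two terms increase with $\nu$. Evaluating them at $\nu_1$ gives

$$R+\mu C^2\ge\nu_1^2-\frac9{10}\Big(\nu_1-\frac\Lambda{\nu_1}\Big)^2-10\Lambda\beta^2\nu_1^2.$$

Here $0\le\nu_1-\Lambda/\nu_1\le4\Theta$ and $\nu_1^2=\Omega^2+4\pi\Theta<11$. Hence

$$R+\mu C^2\ge\Omega^2+4\pi\Theta-43\,\Theta^2\ge\Omega^2+4\Theta.$$

Finally, $\mu s_0^2=2\Omega\tan(\Theta/2)\le4\Theta$. This proves (A.5) and the proposition. ◁

**Proof of Theorem 3.1:** Fix a solution as in the statement. All formulas below hold for large $t$.

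**Step 1: Logarithmic coordinates.** Conditions (a) and (b) hold for every $K\le1$, and each persists under a small increase of $K$. By enlarging the constants $K_j$ and slightly tilting any constant weight, we may assume that $K>1$ and that each $\rho_j$ has slope $r_j\ne0$.

The variables $\rho_j(x_j)$ satisfy a system of the form (1.1) with the same rates and delays, and with nonlinearities $\tilde g_j=\rho_j\circ g_j\circ\rho_{j-1}^{-1}$. By (3.2), $|x\tilde g_j'(x)/\tilde g_j(x)|\le K_j|r_j/r_{j-1}|$. Neither the product of these constants nor the product of the signs has changed. We may therefore assume that $\rho_j(x)=x$ for all $j$.

Put $z_j=\log x_j$ and $G_j(\xi)=\log g_j(e^\xi)$. Extend $G_j$ affinely outside $\log I_{j-1}$ to a $C^1$ diffeomorphism of the real line with $0<\varepsilon_jG_j'\le K_j$. Define

$$\xi_j=D_{\tau_j}z_{j-1},\qquad y_j=G_j(\xi_j)-z_j,\qquad u_j=\dot z_j,\qquad w_j=\varepsilon_jK_jD_{\tau_j}u_{j-1}.$$

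Then

$$u_j=a_j(e^{y_j}-1),\qquad\dot y_j=\kappa_jw_j-u_j,\qquad\kappa_j:=\varepsilon_jG_j'(\xi_j)/K_j\in(0,1].\tag{A.7}$$

The functions $z_j$, $y_j$, $u_j$ and their first derivatives belong to $\mathcal B$.

**Step 2: A pointwise bound.** By (A.7), $\dot u_j=a_je^{y_j}(\kappa_jw_j-u_j)$, and the factor $a_je^{y_j}$ has a positive lower bound. For $\varsigma=\pm1$, put $U_j(\varsigma)=\max\{0,\limsup_{t\to\infty}\varsigma u_j(t)\}$. Scalar comparison gives

$$U_j(\varsigma)\le K_jU_{j-1}(\varepsilon_j\varsigma).$$

One passage around the ring gives $U_j(1)\le KU_j(-1)$. Since $y_j$ is bounded, $U_j(-1)<a_j$. Hence, for large $t$,

$$\phi_j:=u_j/a_j=e^{y_j}-1\le K.\tag{A.8}$$

**Step 3: Angles.** The product $u_j\dot y_j$ is the derivative of the Volterra function $a_j(e^{y_j}-y_j)$, so $[u_j\dot y_j]=0$. By (A.7),

$$\|u_j\|^2+\|\dot y_j\|^2=\|\kappa_jw_j\|^2\le\|w_j\|^2.\tag{A.9}$$

Next, put $\Phi(\xi,z)=a_j(e^{G_j(\xi)-z}-1)$ and

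$$V(\xi,z)=\varepsilon_jK_j\int_{G_j^{-1}(z)}^{\xi}\Phi(\eta,z)\,d\eta.$$

The integrand vanishes at the lower limit, so

$$-\partial_zV=\int_{G_j^{-1}(z)}^{\xi}\varepsilon_jK_j\,a_je^{G_j(\eta)-z}\,d\eta,\qquad\Phi(\xi,z)=\int_{G_j^{-1}(z)}^{\xi}G_j'(\eta)\,a_je^{G_j(\eta)-z}\,d\eta.$$

The first integral has the same sign as the second and is at least as large in modulus. Hence $\Phi\,\partial_zV\le-\Phi^2$, and

$$\frac{d}{dt}V(\xi_j,z_j)\le u_jw_j-u_j^2.$$

Taking means gives

$$[u_jw_j]\ge\|u_j\|^2.\tag{A.10}$$

Since $\|w_j\|=K_j\|u_{j-1}\|$, inequality (A.9) shows that the numbers $\|u_j\|$ are either all zero or all positive. Suppose that they are positive. Define $\theta_j\in[0,\pi/2)$ by $\cos\theta_j=\|u_j\|/\|w_j\|$, and put $\Theta=\sum_j\theta_j$. Then

$$\prod_{j=1}^n\sec\theta_j=K,\qquad\|\dot y_j\|\le a_j\tan\theta_j\,\|\phi_j\|.\tag{A.11}$$

In particular $\Theta>0$. By (A.10), $\angle(u_j,\varepsilon_jD_{\tau_j}u_{j-1})\le\theta_j$. Adding these angles around the ring gives $\angle(u_j,-D_\tau u_j)\le\Theta$. Equivalently,

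$$\angle(\phi_j,D_\tau\phi_j)\ge\pi-\Theta\qquad\text{for every }j.\tag{A.12}$$

**Step 4: Relations (A.11) and (A.12) are impossible.**

*Assume (a).* Write $\omega_K=\omega(K)$. Using $\theta^2/2\le\log\sec\theta$, we get

$$\Theta^2\le n\sum_j\theta_j^2\le2n\log K\le n\Sigma\,\omega_K^2<(\pi/20)^2.$$

Thus $\Theta<\pi/20$ and $K<e^{\pi^2/800}<21/20$. By (A.12), $\tau>0$. In view of (A.8), Proposition 2.2 applies to every $\phi_j$. With $\omega=(\pi-\Theta)/\tau$, it gives, together with (A.11),

$$\theta_j\ge\alpha_j:=\arctan(\omega/a_j).$$

Consequently $\prod_j\sec\alpha_j\le K$, which means $\omega\le\omega_K$.

The function $\log\sec$ is convex, and its slope at $\alpha_j$ is $\omega/a_j\ge\omega/\bar a$. Hence

$$\frac\omega{\bar a}\big(\Theta-A(\omega)\big)\le\log K-\sum_j\log\sec\alpha_j=\frac12\sum_j\log\frac{a_j^2+\omega_K^2}{a_j^2+\omega^2}\le\Sigma\,\omega_K(\omega_K-\omega).$$

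By (a) and (1.2), $\bar a\Sigma\,\omega_K<\pi/2<\omega\tau$. It follows that $\Theta-A(\omega)\le\tau(\omega_K-\omega)$. Therefore

$$\pi=\omega\tau+\Theta\le\omega_K\tau+A(\omega)\le\omega_K\tau+A(\omega_K).$$

This contradicts $\tau<\tau^*(K)$.

*Assume (b).* By (A.11) and Jensen's inequality, $\Theta\le n\vartheta$, so $\theta_j\le\vartheta$ for some $j$. By (A.8), $|\dot\phi_j|\le(1+K)|\dot y_j|$. Proposition 2.1, (A.11) and (A.12) then give

$$\pi-n\vartheta\le\pi-\Theta\le\tau\|\dot\phi_j\|/\|\phi_j\|\le(1+K)\,\bar a\,\tau\tan\vartheta.$$

This contradicts (b).

**Step 5: Convergence.** We have shown that $[\sum_ju_j^2]=0$. Hence there are times $t_i\to\infty$ such that the integral of $\sum_ju_j^2$ over $[t_i-\tau-1,t_i]$ tends to zero. The functions $u_j$ have bounded derivatives, so they tend to zero uniformly on these intervals. Along a subsequence, the corresponding segments of the solution converge uniformly to a constant $x^*\in I_1\times\dots\times I_n$. By (1.1), $x^*$ is an equilibrium. Its loop gain satisfies $k\le K$.

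It remains to check (3.1) with $K$ in place of $k$. Under (a) this is assumed. Under (b), the angles $\arctan(\omega(K)/a_j)$ have secants whose product is $K$. As in Step 4, their sum is at most $n\vartheta$ and one of them is at most $\vartheta$. Thus $A(\omega(K))\le n\vartheta$ and $\omega(K)\le\bar a\tan\vartheta$, and (3.1) follows from (b).

The equilibrium $x^*$ is therefore exponentially stable. The solution enters its local basin of attraction and converges to it. ◁
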